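# A short convergence proof for a projection method for vector equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, and Huang proved that a projection method converges to a common solution of a strong vector equilibrium problem and a multivalued fixed point problem. Their theorem concerns a compact convex subset of a Hilbert space, a $*$-nonexpansive mapping, and a cone-continuous bifunction satisfying convexity and directedness conditions. It assumes that the level sets generated by the method share a fixed point of the mapping. We give a short, self-contained proof of the full theorem. After a change of topology on the range space, the bifunction is continuous in the ordinary sense, and one application of uniform continuity identifies the cluster points of the iterates. No calculus of cone semicontinuity, demiclosedness principle, or separate local-to-global theorem is needed, and the cone need not be pointed.

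**MSC:** 65K15; 47J25; 90C33

**Keywords:** Vector equilibrium problem; Fixed point problem; Projection method; Cone continuity; Fejér monotonicity

## 1 Introduction

Let $X$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $C$ be a closed convex cone in a real topological vector space $Z$. Given $f:X\times X\to Z$ with $f(x,x)=0$ for all $x\in X$, the strong vector equilibrium problem asks for $x^*\in X$ such that

$$\text{(SVEP)}\qquad f(x^*,y)\in C,\quad \forall y\in X.$$

It was introduced by Ansari, Oettli, and Schläger [1]. For $Z=\mathbb R$ and $C=[0,\infty)$ it is the scalar equilibrium problem of Blum and Oettli [2]. The associated Minty problem asks for $x^*\in X$ such that

$$\text{(MVEP)}\qquad f(y,x^*)\in -C,\quad \forall y\in X.$$

When $f$ is cone-convex in its second variable, (MVEP) is a convex feasibility problem, so it can be approached by successive projections. In 2003, Iusem and Sosa [3] used this approach for scalar problems in finite dimensions. Projection methods for (SVEP) were given by Wang and Li [4] in 2015 and by Huang, Wang, and Mao [5] in 2017. In 2022, Wang, Zhang, and Huang [6] added the requirement $x^*\in S(x^*)$ for a multivalued mapping $S$. Their main result [6, Theorem 3.1] is Theorem 3.1 below, with the further assumptions that $Z$ is Hausdorff, $C$ is pointed, and $S$ has compact values.

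The proof in [6] is the only one we know of. It develops a limit calculus for cone-semicontinuous mappings and quotes five specialized results from [4, 5, 7–9]. The present paper dispenses with these by means of two observations.

First, neither the algorithm nor the conclusion mentions the topology of $Z$. We may therefore replace that topology by one in which $f$ is continuous and $C$ is still closed. Second, once this is done, uniform continuity gives a vanishing upper bound for the violation of the Minty inequalities on the sets that the algorithm searches. The limiting behavior of the auxiliary points of the algorithm then need not be studied at all.

The tools themselves are classical. The new topology is the locally full topology from the theory of ordered vector spaces; see Namioka [10] and Wong and Ng [11], and Green [12] for a related construction on preordered spaces. Like [6], we use Fejér monotonicity (see [13, Chap. 5]). The last step is the segment argument that goes back to Minty [14].

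Section 2 fixes the notation and carries out the change of topology. Section 3 contains the convergence proof, a comparison with [6], and a version for feasible sets whose closed bounded subsets are compact.

## 2 Preliminaries

For a nonempty closed convex set $K\subseteq\mathcal H$, let $P_K$ be the metric projection onto $K$. We use two textbook facts [13]:

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\qquad(x,y\in\mathcal H,\ t\in\mathbb R),\tag{2.1}$$

$$\|P_K(x)-p\|^2\le\|x-p\|^2-\|x-P_K(x)\|^2\qquad(x\in\mathcal H,\ p\in K).\tag{2.2}$$

We also use the Heine–Cantor theorem: a continuous mapping from a compact metric space into a topological vector space is uniformly continuous. Vector topologies are not required to be Hausdorff.

Write $z\preceq z'$ when $z'-z\in C$. This relation is reflexive and transitive, and it is preserved by addition and by multiplication by nonnegative scalars. The solution sets of (SVEP) and (MVEP) are denoted by $\mathcal S_E$ and $\mathcal S_M$.

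**Definition 2.1** Let $S$ assign to each $x\in X$ a nonempty closed convex set $S(x)\subseteq X$, and put

$$Tx=P_{S(x)}(x).$$

The mapping $S$ is *$*$-nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in X$.

Note that $\operatorname{Fix}(S):=\{x\in X:x\in S(x)\}$ equals $\{x\in X:Tx=x\}$.

**Definition 2.2** ([15])

(i) A mapping $g$ from a topological space into $Z$ is *$C$-continuous* if, for each point $q_0$ and each neighborhood $V$ of $0$ in $Z$,

$$g(q)-g(q_0)\in[V]:=(V+C)\cap(V-C)$$

for all $q$ in some neighborhood of $q_0$. In other words, $g$ is both $C$-lower and $C$-upper semicontinuous.

(ii) A mapping $g:X\to Z$ is *$C$-convex* if $g((1-t)x+ty)\preceq(1-t)g(x)+tg(y)$ for all $x,y\in X$ and $t\in[0,1]$.

**Lemma 2.1** *There is a vector topology $\tau$ on $Z$ for which $C$ is closed and every $C$-continuous mapping into $Z$ is continuous.*

*Proof* Let $V$ and $W$ range over the balanced neighborhoods of $0$ in $Z$. The sets $[V]$ are balanced, and they are absorbing because $V\subseteq[V]$. Moreover, $[V\cap W]\subseteq[V]\cap[W]$, and $[W]+[W]\subseteq[V]$ whenever $W+W\subseteq V$. These are the standard conditions under which a family of sets is a neighborhood base at $0$ for a real vector topology $\tau$ [16, I.1.2].

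By Definition 2.2(i), $C$-continuity is exactly $\tau$-continuity. Since $C+C=C$ and $C$ is closed in the original topology, the $\tau$-closure of $C$ is

$$\bigcap_V\,(C+[V])\subseteq\bigcap_V\,(C+V)=C.\qquad\square$$

## 3 Main results

Except in Theorem 3.2, $X$ is a nonempty compact convex subset of $\mathcal H$. Recall that $C$ is a closed convex cone, that $f(x,x)=0$ on $X$, and that $S$ and $T$ are as in Definition 2.1. Throughout this section we impose the four assumptions of [6]:

(A1) $S$ is $*$-nonexpansive.

(A2) $f$ is $C$-continuous on $X\times X$.

(A3) $f(x,\cdot)$ is $C$-convex for every $x\in X$.

(A4) Whenever $x_1,x_2,y\in X$, some $x\in X$ with $\|x\|\le\max\{\|x_1\|,\|x_2\|\}$ satisfies $f(x_i,y)\preceq f(x,y)$ for $i=1,2$.

The following is [6, Algorithm 3.1] in the present notation.

**Algorithm 3.1** Fix $x^0\in X$, $e\in C$, numbers $\lambda_k\ge0$ with $\lambda_k\to0$, and numbers $\mu_k\in[a,b]\subset(0,1)$. For $k=0,1,\dots$, perform these steps.

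**Step 1.** Put $\rho_k=\max_{0\le j\le k}\|x^j\|$ and $X^k=\{x\in X:\|x\|\le\rho_k+1\}$.

**Step 2.** Choose $y^k\in X^k$ such that $f(y,x^k)\preceq f(y^k,x^k)+\lambda_ke$ for all $y\in X^k$.

**Step 3.** Put $u^k=P_{L_f(y^k)}(x^k)$, where $L_f(y^k)=\{x\in X:f(y^k,x)\preceq0\}$.

**Step 4.** Put $x^{k+1}=\mu_kx^k+(1-\mu_k)Tu^k$.

Let $L_\infty=\bigcap_{k\ge1}L_f(y^k)$.

From now on, $Z$ carries the topology $\tau$ of Lemma 2.1. Thus $f$ is continuous and, because $C$ is closed, inequalities $\preceq$ pass to the limit.

**Lemma 3.1** *Every step of Algorithm 3.1 can be carried out.*

*Proof* Suppose $x^0,\dots,x^k\in X$ have been constructed. The set $X^k$ is compact and contains $x^k$. Its subsets

$$\{z\in X^k:f(y,x^k)\preceq f(z,x^k)\},\qquad y\in X^k,$$

are closed, and by (A4) and induction any finitely many of them meet. Hence they have a common point, which is an admissible $y^k$. The set $L_f(y^k)$ contains $y^k$, is closed by continuity, and is convex by (A3). So $u^k$ is defined, and $x^{k+1}\in X$ by convexity. $\square$

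**Theorem 3.1** *Let $X$ be nonempty, compact, and convex, and let (A1)–(A4) hold. For any run of Algorithm 3.1 with $L_\infty\cap\operatorname{Fix}(S)\neq\emptyset$, the sequence $\{x^k\}$ converges in norm to a point of $\mathcal S_E\cap\operatorname{Fix}(S)$.*

*Proof* Put $F=L_\infty\cap\operatorname{Fix}(S)$, and let $D$ be the union of the increasing sets $X^k$.

(I) *The Fejér estimate.* Let $p\in F$ and $k\ge1$. Since $Tp=p$ and $p\in L_f(y^k)$, (A1) and (2.2) give

$$\|Tu^k-p\|^2\le\|u^k-p\|^2\le\|x^k-p\|^2-\|x^k-u^k\|^2.$$

Expanding $\|x^{k+1}-p\|^2$ by (2.1) and inserting this bound, we obtain

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(1-\mu_k)\|x^k-u^k\|^2-\mu_k(1-\mu_k)\|x^k-Tu^k\|^2.\tag{3.1}$$

Thus $\{\|x^k-p\|\}_{k\ge1}$ is nonincreasing for every $p\in F$. Both coefficients in (3.1) are at least $a(1-b)>0$, and $F\ne\emptyset$. Hence $x^k-u^k\to0$ and $x^k-Tu^k\to0$.

(II) *Convergence to a fixed point.* Since $f(y^k,u^k)\preceq0$, Step 2 yields

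$$f(y,x^k)\preceq f(y^k,x^k)-f(y^k,u^k)+\lambda_ke,\quad\forall y\in X^k.\tag{3.2}$$

The right side tends to $0$, because $f$ is uniformly continuous on $X\times X$, $x^k-u^k\to0$, and $\lambda_k\to0$.

By compactness, a subsequence of $\{x^k\}$ converges to some $\bar x\in X$. Along it, $u^k$ and $Tu^k$ also tend to $\bar x$, so $T\bar x=\bar x$ by continuity of $T$. Each $y\in D$ lies in $X^k$ for all large $k$, so (3.2) gives in the limit

$$f(y,\bar x)\preceq0,\quad\forall y\in D.\tag{3.3}$$

Every $y^k$ belongs to $D$, and therefore $\bar x\in F$. By (I), $\{\|x^k-\bar x\|\}_{k\ge1}$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to\bar x$.

(III) *The limit solves (SVEP).* Choose $k$ with $\|x^k-\bar x\|<1$. Then $\|\bar x\|<\rho_k+1$. Given $y\in X$, the point $z_t=(1-t)\bar x+ty$ therefore lies in $X^k\subseteq D$ for all small $t>0$. By (A3) and (3.3),

$$0=f(z_t,z_t)\preceq(1-t)f(z_t,\bar x)+tf(z_t,y)\preceq tf(z_t,y).$$

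Dividing by $t$ and letting $t\downarrow0$ gives $f(\bar x,y)\in C$. Hence $\bar x\in\mathcal S_E$. $\square$

**Remark 3.1** Part (I) combines the estimates of [6, Propositions 3.1 and 3.2] into one inequality. The remaining argument is simpler than that of [6] in the following respects.

(i) Lemma 2.1 reduces every limit passage and closedness claim to ordinary continuity. The lemma on nets [6, Lemma 2.2] and the semicontinuity result quoted from [7] are not needed. The maximal element theorem quoted from [8] is replaced by the finite intersection argument in Lemma 3.1.

(ii) The proof in [6] extracts a cluster point $\bar y$ of $\{y^k\}$, bounds $f(\bar y,\bar x)$ from both sides, and uses pointedness of $C$ to get $f(\bar y,\bar x)=0$. A third limit passage then gives the Minty inequality. Here the single inequality (3.2) does this work, with no $\bar y$ and no pointedness.

(iii) In [6], the Minty inequality is obtained on balls of radius $\sup_k\rho_k+1-\delta$ and then extended to an open ball and to its closure, in order to reach the points $y^k$. The set $D$ contains these points from the start.

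(iv) Continuity of $T$ takes the place of the demiclosedness principle of [9].

(v) In [6], a Minty lemma from [5] gives a local solution of (SVEP), and a theorem from [4] makes it global. In (III) the endpoint $y$ is arbitrary, so one use of convexity gives the global conclusion.

**Corollary 3.1** *Let $X$ be nonempty, compact, and convex, and let (A1)–(A4) hold. If $\mathcal S_M\cap\operatorname{Fix}(S)\ne\emptyset$, then every sequence $\{x^k\}$ produced by Algorithm 3.1 converges to a point of $\mathcal S_E\cap\operatorname{Fix}(S)$.*

*Proof* For every run, $\mathcal S_M\subseteq L_\infty$. $\square$

The same proof covers the finite-dimensional result [6, Theorem 3.2].

**Theorem 3.2** *Let $X\subseteq\mathcal H$ be a nonempty closed convex set whose closed bounded subsets are compact, for example any nonempty closed convex subset of $\mathbb R^n$. Under (A1)–(A4), Algorithm 3.1 is well defined. If $L_\infty\cap\operatorname{Fix}(S)\ne\emptyset$, then $\{x^k\}$ converges to a point of $\mathcal S_E\cap\operatorname{Fix}(S)$.*

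*Proof* The sets $X^k$ are still compact, so the proof of Lemma 3.1 applies. Part (I) does not use compactness, and it shows that $\{x^k\}$ and $\{u^k\}$ are bounded. So is $\{y^k\}$, since $\|y^k\|\le\rho_k+1$. The three sequences thus lie in a compact set $K\subseteq X$. In (II), use uniform continuity on $K\times K$ and take a cluster point in $K$. Part (III) is unchanged. $\square$

**Remark 3.2** Assumption (A4) serves only to make Step 2 solvable. Without it, the convergence assertions remain valid for any infinite run satisfying the other hypotheses. In particular, (A4) can be dropped when $Z=\mathbb R$ and $C=[0,\infty)$, because $f(\cdot,x^k)$ then attains its maximum on $X^k$. This recovers [6, Corollary 3.4].

## 4 Conclusions

Cone continuity is ordinary continuity for a vector topology in which the ordering cone remains closed. With this observation, the convergence theorem of Wang, Zhang, and Huang follows from one Fejér estimate, one use of uniform continuity, and one convexity inequality. The proof requires no hypothesis beyond theirs, and it does not use pointedness of the cone or the Hausdorff property of the range space.
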